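# Replanning under Martingale Rewards in Total Time Nearly Linear in Model Size and Polynomial in Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dispatch system that learns from customer data must keep solving a changing Markov Decision Process (MDP). For adversarial changes, conditional lower bounds rule out cheap updates. We show that the cost is governed by the predictable drift of the model. Consider a discounted or episodic MDP with rewards in $[0,1]$, size $N$ and effective horizon $L$. We give a deterministic local algorithm that holds an $\epsilon$-optimal policy at every state after every change. If the transitions are fixed and the rewards are martingales, as Bayesian posterior means are, each state revises its value only $\mathrm{poly}(L,1/\epsilon,\log N)$ times in expectation over the entire run. The changes may be arbitrarily numerous, correlated and adaptive. Apart from reading them, the expected total work is $N\,\mathrm{poly}(L,1/\epsilon,\log N)$. General changes multiply this bound by $1+D$, where $D$ accumulates predictable reward decreases and expected transition changes. In the episodic case, martingale transition changes do not contribute to $D$ if they arrive one layer at a time. The algorithm propagates values lazily using a soft maximum. With the ordinary maximum and layer-dependent thresholds, the same scheme can need nearly quadratic work at logarithmic horizon. Under the Orthogonal Vectors Hypothesis, the exponent of $1+D$ cannot be lowered and the one-layer restriction cannot be removed.**

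***Index Terms*—Dynamic Programming, Dynamic Algorithms, Reinforcement Learning, Martingales**

## I. Introduction

A ridesharing fleet revises its estimates of fares and travel times after every trip. Each revision is local, but it can alter the value of every cell of the map. Riviere, Rahili and Chung [1] proposed a hybrid response, developed further in [2]: apply cheap temporal-difference updates, and solve the Bellman equation centrally whenever an error bound becomes too large. Their aim was to trade computation against accuracy. Their analysis bounds the error, and leaves open how much computation a given accuracy requires.

This paper bounds that computation. The starting point is a modeling choice in [1], where the environment moves by zero-mean process noise and is tracked by a Kalman filter. Such changes may be large and frequent, but their direction cannot be predicted. We show that, for bounded rewards, this property alone makes replanning cheap. Up to a factor polynomial in the horizon, the inverse accuracy and the logarithm of the size, all the replanning ever needed costs as much as one pass over the model.

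Literature Review: Propagating a change backwards until the Bellman residuals are small is the idea of prioritized sweeping [3], and we use its "small backup" implementation [4]. The closest complexity results are those of Papadimitriou and Peng [5]. Under the Strong Exponential Time Hypothesis, they show that modifying single state-action pairs can cost almost linear time in the number of states per modification. If actions are only inserted, they obtain amortized time $\tilde O(L^5/\epsilon^3)$.

That upper bound relies on values moving in one direction, as do Even–Shiloach trees [6] and optimistic incremental planners [7], [8]. Posterior means move in both directions. Other methods schedule occasional complete solutions [9], [10]. However, solving again whenever some entry has moved appreciably can require one solution per entry, even for martingales.

Random updates are known to help for personalized PageRank [11], which involves no optimization over actions, and in smoothed dynamic graph problems [12]. Entropy regularization has been used to limit the number of rebuilds under deletions [13], [14]. We borrow the idea that regularized solutions are stable, and we use the soft Bellman operator of [15], [16]. We know of no earlier bound for martingale changes that is both nearly linear in size and polynomial in horizon.

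Main Contributions: When rewards are martingales, each exact optimal value is a bounded submartingale, so it rarely oscillates. This does not bound the work of an algorithm, because a lazily maintained table is not a submartingale. Its stale errors can be accumulated and then released predictably. We show that a soft maximum removes this effect. The contributions are:

- We bound the expected number of revisions of each state's value by $\mathrm{poly}(L,1/\epsilon,\log N)(1+D)$, for discounted or episodic MDPs with bounded rewards and drift $D$ (Theorem 5).
- We give an update condition for the hybrid architecture that keeps a held policy $\epsilon$-optimal for a fixed start distribution. It calls the central node at most $2(L+L^2D)/\epsilon$ times in expectation (Theorem 6).
- We prove that the ordinary maximum fails for every choice of small layer-dependent thresholds (Theorem 7).
- Under the Orthogonal Vectors Hypothesis, we prove that the exponent of $1+D$ and our restriction on transition changes are both needed (Theorem 8).

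These results concern planning in the current model. They do not address its statistical error, consensus between taxis, or the assignment game of [1]. The polynomial factors are large and have not been optimized.

Section II defines the model and its drift. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

## II. Mathematical Preliminaries

### A. Notation and Definition

We write $y^+=\max(y,0)$, $y^-=\max(-y,0)$ and $y\wedge y'=\min(y,y')$, applied coordinatewise to vectors. The norm $\|\cdot\|$ is the $1$-norm. Given a filtration $(\mathcal F_t)$, we write $\mathrm E_t=\mathrm E[\,\cdot\mid\mathcal F_t]$ and $\Delta f_t=f_{t+1}-f_t$. Arithmetic on real numbers, including $\exp$ and $\ln$, has unit cost.

### B. Markov Decision Process Formulation

There are $n$ states. State $s$ has a nonempty set $\mathcal A(s)$ of at most $n_a$ actions, where $n_a\ge2$. An *entry* is a state-action pair $j=(s,a)$, and there are $n_q$ entries. Entry $j$ has a fixed list of $d_j\le d$ possible successors, where $d\ge1$. The size of the MDP is $N=\sum_j(1+d_j)$.

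A *model* $x$ assigns to each entry a vector $x(j)=(r(j),p(j))$. Here $r(j)\in[0,1]$ is the reward, and $p(j)$ is a nonnegative vector on the successors with $\|p(j)\|\le1$. The missing mass is the probability of termination, so any discount factor is absorbed into $p$. The optimal expected total reward is denoted by $V^*$. In the cell-based MDP of [1], states are cells, actions are trips, and $d=1$.

### C. Soft Bellman Formulation

For a table $V$ and a temperature $\tau>0$, define

$$Q_xV(j)=r(j)+p(j)\cdot V,\qquad \mathcal T_xV(s)=\tau\ln\Big(\frac1{|\mathcal A(s)|}\sum_a e^{Q_xV(s,a)/\tau}\Big).\tag{1}$$

This soft maximum lies between the smallest and largest $Q$-value, and is within $\tau\ln n_a$ of the largest. It has the standard variational form [16]

$$\mathcal T_xV(s)=\max_\pi\Big\{\sum_a\pi(a)\,Q_xV(s,a)-\tau\,\mathrm{KL}(\pi\,\|\,\mathrm{uniform})\Big\}.\tag{2}$$

It is therefore convex in the $Q$-values. Its gradient, which is also the maximizer in (2), is the Boltzmann policy

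$$\pi(a|s)=|\mathcal A(s)|^{-1}\exp\big((Q_xV(s,a)-\mathcal T_xV(s))/\tau\big).\tag{3}$$

### D. Assumptions

The algorithm receives models $x_0,x_1,\dots$ online, each as a list of changed coordinates. Let $C_T$ be the number of coordinate changes up to time $T$.

**Assumption 1.** *One of the following holds.*

- *Discounted case: $\|p_t(j)\|\le\gamma<1$ for all $t,j$. We set $L=\lceil\ln(16n)/(1-\gamma)\rceil$.*
- *Episodic case: the states are divided into layers $1,\dots,L$, and all successors of layer $h$ lie in layer $h+1$.*

**Assumption 2.** *The models $x_t$, and the choices made by the algorithm up to time $t$, are $\mathcal F_t$-measurable.*

Under Assumption 1, every policy takes at most $L$ steps in expectation, and reaches step $L+1$ with probability at most $1/(16n)$. Assumption 2 allows each change to depend on all earlier outputs.

A step from $t$ to $t+1$ is *single-layer* if we are in the episodic case and it is known at time $t$ that only the entries of one specified layer can change. Put

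$$\sigma_t(j)=\begin{cases}\|\mathrm E_t\Delta p_t(j)\|&\text{for a single-layer step},\\ \mathrm E_t\|\Delta p_t(j)\|&\text{otherwise}.\end{cases}$$

The *drift* is

$$\eta_t=\max_j\big\{(\mathrm E_t\Delta r_t(j))^-+\sigma_t(j)\big\},\qquad D_T=\mathrm E\sum_{t<T}\eta_t.\tag{4}$$

The maximum over entries is taken after the conditional expectation. This makes the drift small in the following cases.

1. *Bayesian reward learning.* Let the transitions be fixed and let $r_t$ be the posterior mean of unknown rewards. Then $D_T=0$ for every prior and every adaptive way of collecting data.
2. *Bayesian model learning.* In the episodic case, let the entries have independent priors, and let each step observe one entry chosen using the past. The posterior mean model has $D_T=0$.
3. *Tracking.* Let the transitions be fixed. Suppose that hidden rewards in $[0,1]$ move with conditional mean increments at least $-\kappa$, given the hidden and observed past. By the tower property, their posterior means have $D_T\le\kappa T$. The case $\kappa=0$ is a bounded analogue of the process noise in [1].
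4. *Random locations.* Let each step overwrite one uniformly random entry with adversarial values. Then $D_T\le3T/n_q$.

## III. Main Results: Lazy Soft Bellman Updates

We first present the algorithm and its accuracy. We then count its updates, and finally return to the hybrid architecture.

### A. Local Update Law

For $\epsilon\in(0,1]$, set

$$\tau=\frac{\epsilon}{2L\ln n_a},\qquad\theta=\frac{\tau}{100L^2}.\tag{5}$$

In particular $\tau\le1$. We say that a state *publishes* when its value in the table $\hat V$ changes.

**Algorithm 1** Lazy soft Bellman updates.

```
V̂ = 0;  Sweep(x_0)
for t = 0, 1, 2, ... do
    Sweep(x_t ∧ x_{t+1})                    ▷ Apply the decreases
    Sweep(x_{t+1})                          ▷ Apply the increases
end for

procedure Sweep(x)
    while some s has |T_x V̂(s) − V̂(s)| > 2θ do      ▷ Any order
        U = T_x V̂(s)
        V̂(s) = U − θ·sign(U − V̂(s))                 ▷ s publishes
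    end while
```

A publication is a model-based temporal-difference update with learning rate $1-\theta/|U-\hat V(s)|$.

**Theorem 1.** *Under Assumption 1, every sweep terminates and $0\le\hat V\le L$. Moreover:*

*(i) All publications in a sweep have the same direction. A state whose value fell ends the sweep with $\hat V(s)\ge\mathcal T_x\hat V(s)+\theta$. A state whose value rose ends it with $\hat V(s)\le\mathcal T_x\hat V(s)-\theta$.*

*(ii) After the sweep, $|\hat V-V^*|\le\epsilon$ at every state, and the policy that is greedy for $Q_x\hat V$ is $\epsilon$-optimal from every state.*

*Proof:* A published value lies between the old value and its backup. Hence $\hat V$ stays in the box $[0,\bar v]\subseteq[0,L]^n$ of Lemma 1 in the Appendix.

Consider a sweep that follows a decrease of the model. Since $\hat V\ge0$, the backups have decreased, so initially $\hat V-\mathcal T_x\hat V\ge-2\theta$ everywhere. A downward publication preserves this inequality, because it can only lower backups. Thus every publication is downward. For the same reason, a state that has published retains $\hat V(s)-\mathcal T_x\hat V(s)\ge\theta$. Sweeps that follow an increase, and the initial sweep, are symmetric. Each publication moves a value by more than $\theta$, which proves termination and (i).

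At termination, all residuals are at most $2\theta$ in absolute value. Apply Lemma 1 to the operator of the greedy policy and to the ordinary Bellman operator. This gives

$$\hat V-2\theta L\le V^{\rm greedy}\le V^*\le\hat V+2\theta L+L\tau\ln n_a.$$

Part (ii) follows from (5). ∎

### B. Counting the Updates

Theorem 2 bounds the motion of a published value by the changes to a rounded model, weighted by how often they would be encountered. Theorem 3 converts these changes into a quadratic-variation term. Theorem 4 bounds that term by the drift, and Theorem 5 combines the three. Assumptions 1 and 2 are in force throughout.

*The shadow model.* The rounded model is used only in the analysis. Put $\rho=\theta/(25L)$. Give each scalar coordinate of $x(j)$ an offset $\omega$, equal to $1$ for the reward and to $1/d_j$ for a probability. Set $u_t=x_t+\omega$. Then $\|u_t(j)\|\le4$ and $1\le u_t/\omega\le1+d$.

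Define anchors $z_t$ and the shadow model $\tilde x_t=(\tilde r_t,\tilde p_t)$ coordinatewise by $z_0=u_0$ and

$$z_{t+1}=\begin{cases}u_{t+1}&\text{if }|u_{t+1}-z_t|>\rho z_t,\\ z_t&\text{otherwise},\end{cases}\qquad\tilde x_t=\big((1-\rho)z_t-\omega\big)^+.$$

Since $|u_t-z_t|\le\rho z_t$, we have

$$\|z_t(j)\|\le5,\qquad0\le\tilde x_t\le x_t,\qquad\|x_t(j)-\tilde x_t(j)\|\le10\rho,\qquad|\Delta\tilde x_t|\le|\Delta z_t|.\tag{6}$$

Index the sweeps by $m\in\{0,\frac12,1,\dots,T\}$, with $x_{t+1/2}=x_t\wedge x_{t+1}$ and $\tilde x_{t+1/2}=\tilde x_t\wedge\tilde x_{t+1}$. Write $\delta f_m=f_{m+1/2}-f_m$. Let $\hat V_m$ be the table after sweep $m$, and define

$$\tilde Q_m=Q_{\tilde x_m}\hat V_m,\qquad\tilde U_m=\mathcal T_{\tilde x_m}\hat V_m,\qquad e_m=\hat V_m-\tilde U_m.$$

At every index, $\|x_m(j)-\tilde x_m(j)\|\le20\rho$. Hence $|\tilde U_m-\mathcal T_{x_m}\hat V_m|\le20\rho L\le\theta$, and Theorem 1 gives

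$$|e_m(s)|\le3\theta,\qquad e_{m+1/2}(s)\,\delta\hat V_m(s)\le0.\tag{7}$$

*Occupancies.* Fix a state $s_0$. Let $\pi_m$ be the Boltzmann policy of $\tilde Q_m$. Let $\mu_m^h(j)$ be the probability of using entry $j$ at step $h$, starting from $s_0$ under $\pi_m$ and $\tilde p_m$. A function of states is also regarded as a function of entries. For a family $f=(f_m)$, put

$$\langle f\rangle_h=\sum_{m<T}\sum_j\mu_m^h(j)f_m(j).$$

For functions of states, $\langle\tilde p\cdot f\rangle_h=\langle f\rangle_{h+1}$. Define

$$\mathrm{TV}(s)=\sum_{m<T}|\delta\hat V_m(s)|,\qquad M=\sum_{h\le L}\sum_{m<T}\|\delta\mu_m^h\|,$$

$$I=L\sum_{h\le L}\big\langle\|(\delta\tilde x)^-\|\big\rangle_h,\qquad\zeta=\big\langle|\delta\hat V|\big\rangle_{L+1},\qquad Y=L+I+\zeta.$$

Thus $M$ is the motion of the occupancies, $I$ is the weighted decrease of the shadow model, and $\zeta$ is a truncation term. If $|f_m|\le F$ for all $m$, summation by parts in $m$ gives

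$$\sum_{h\le L}|\langle\delta f\rangle_h|\le F(2L+M).\tag{8}$$

**Theorem 2.** *On every sample path, $\mathrm{TV}(s_0)\le6Y$ and $\theta(2L+M)\le Y/3$.*

*Proof:* Put $Z=Y+3\theta(2L+M)$. We bound the motion of the values in terms of $Z$, and then use it to bound $M$.

*Step 1: net motion.* Write

$$\delta\tilde Q_m=w_m+\tilde p_m\cdot\delta\hat V_m,\qquad w_m=\delta\tilde r_m+\delta\tilde p_m\cdot\hat V_{m+1/2}.$$

Since $0\le\hat V\le L$, we have $\sum_{h\le L}\langle w^-\rangle_h\le I$. By convexity,

$$g_m(s):=\delta\tilde U_m(s)-\sum_a\pi_m(a|s)\,\delta\tilde Q_m(s,a)\ge0.$$

The identity $\delta\hat V=\delta e+\delta\tilde U$ now gives

$$\langle\delta\hat V\rangle_h=\langle\delta e\rangle_h+\langle g+w\rangle_h+\langle\delta\hat V\rangle_{h+1}.$$

Also $\langle\delta\hat V\rangle_1=\hat V_T(s_0)-\hat V_0(s_0)\le L$. Summing the identity and applying (8) to $e$ yields, for $1\le h\le L+1$,

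$$\sum_{\ell<h}\langle g+w^+\rangle_\ell+\langle\delta\hat V\rangle_h\le L+I+3\theta(2L+M)=Z-\zeta.$$

The sum on the left is nonnegative, and $\langle\delta\hat V\rangle_{L+1}\ge-\zeta$. Therefore

$$\langle\delta\hat V\rangle_h\le Z,\qquad\sum_{\ell\le L}\langle g+w^+\rangle_\ell\le Z.\tag{9}$$

*Step 2: downward motion.* At every state,

$$(\delta\hat V)^-+\delta(e^+)\le(\delta\tilde U)^-.\tag{10}$$

There are three cases. If $\delta\hat V<0$, the new value of $e$ is nonnegative by (7), so the left side is at most $-\delta\hat V+\delta e=-\delta\tilde U$. If $\delta\hat V>0$, the new value of $e^+$ is zero, so the left side is nonpositive. If $\delta\hat V=0$, then $\delta(e^+)\le(\delta e)^+=(\delta\tilde U)^-$.

Since $g\ge0$, we have $(\delta\tilde U)^-\le\sum_a\pi\,\big(w^-+\tilde p\cdot(\delta\hat V)^-\big)$. Hence

$$\langle(\delta\hat V)^-\rangle_h\le-\langle\delta(e^+)\rangle_h+\langle w^-\rangle_h+\langle(\delta\hat V)^-\rangle_{h+1}.$$

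Iterating up to step $L$ and applying (8) to $e^+$ gives $\langle(\delta\hat V)^-\rangle_h\le Z$. Together with (9) and $|y|=y+2y^-$, this proves

$$\langle|\delta\hat V|\rangle_h\le3Z\qquad(1\le h\le L+1).\tag{11}$$

*Step 3: motion of the occupancies.* By (3), $\pi_{m+1/2}=\pi_m\exp((\delta\tilde Q_m-\delta\tilde U_m)/\tau)$. Using $1-e^{-y}\le y$ and the definition of $g$,

$$\|(\delta\pi(\cdot|s))^-\|\le\frac1\tau\sum_a\pi\,(\delta\tilde U-\delta\tilde Q)^+\le\frac1\tau\Big(g+\sum_a\pi\,|\delta\tilde Q|\Big).$$

Equations (9) and (11) then give

$$\sum_{h\le L}\big\langle\|(\delta\pi)^-\|\big\rangle_h\le\frac{Z+I+3LZ}{\tau}\le\frac{5LZ}{\tau}.$$

For nonnegative numbers, $(a'b'-ab)^-\le(a'-a)^-b'+a(b'-b)^-$. Apply this successively to each choice of action and each transition. The new policy and transition rows have mass at most one, so induction on $h\le L$ gives

$$\sum_{m<T}\|(\delta\mu_m^h)^-\|\le\sum_{\ell\le L}\big\langle\|(\delta\pi)^-\|+\|(\delta\tilde p)^-\|\big\rangle_\ell\le\frac{5LZ}{\tau}+\frac IL.$$

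The net change in the mass of $\mu^h$ is at most one. Consequently,

$$M\le L+2I+10L^2Z/\tau\le12L^2Z/\tau.$$

*Step 4: closing the bound.* By (5), $\theta M\le0.12Z$. Thus $Z\le1.06Y+0.36Z$, so $Z\le2Y$. Equation (11) with $h=1$ gives $\mathrm{TV}(s_0)\le6Y$. Finally, $\theta(2L+M)\le0.02Y+0.24Y\le Y/3$. ∎

For the next result, let $B(u,z)=u\ln(u/z)-u+z$, summed over coordinates when its arguments are vectors. At integer times put $\mu_t=\sum_{h\le L}\mu_t^h$ and $B_t(j)=B(u_{t+1}(j),u_t(j))$. Define

$$J=\sum_{t<T}\sum_j\mu_t(j)B_t(j),\qquad X=\sum_{t<T}\sum_j\mu_t(j)\,\ln\frac{u_t(j)}{z_t(j)}\cdot\Delta x_t(j).$$

**Theorem 3.** *On every sample path,*

$$\mathrm{TV}(s_0)\le8\Big(L+\zeta+\frac{3L}{\rho}(J+X)\Big).$$

*Proof:* Put $\beta_t(j)=B(u_t(j),z_t(j))$. By Lemma 2 and (6), $0\le\beta_t\le5\rho^2$. Apply Lemma 2 also to each coordinate whose anchor is reset. For every entry, this gives the inequality below, and direct expansion gives the equality:

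$$\frac\rho3\|\Delta z_t\|+\beta_{t+1}\le B(u_{t+1},z_t)=\beta_t+B_t+\ln\frac{u_t}{z_t}\cdot\Delta x_t.$$

The shadow model decreases only in half-steps that start at integer times. By (6), $I\le L\sum_{t,j}\mu_t(j)\|\Delta z_t(j)\|$. Set $\beta_{t+1/2}=\beta_{t+1}$ and apply (8) to $\beta$. We obtain

$$I\le\frac{3L}\rho(J+X)+15L\rho(2L+M).$$

Since $15L\rho=0.6\theta$, Theorem 2 bounds the last term by $Y/5$. Therefore $\frac45Y\le L+\zeta+\frac{3L}\rho(J+X)$, and the claim follows from $\mathrm{TV}(s_0)\le6Y$. ∎

**Theorem 4.** *With $c=\theta/(4\ln(1+d))$,*

$$\mathrm EJ\le6L^2(1+D_T)/c,\qquad\mathrm EX\le14\rho L^2(1+D_T).$$

*Proof:* We compare the table with the exact solution of an MDP that pays a small convex bonus. Define

$$\varphi(x(j))=\sum_iu_i\ln(u_i/\omega_i),$$

where $i$ runs over the coordinates of entry $j$. Then $0\le c\varphi\le\theta$, each coordinate of $c\nabla\varphi$ lies in $[0,1]$, and

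$$\Delta\varphi_t(j)=B_t(j)+\nabla\varphi(x_t(j))\cdot\Delta x_t(j).\tag{12}$$

Let $x_t'=(r_t+c\varphi(x_t),\,p_t)$, and let $W_t$ be the fixed point of $\mathcal T_{x_t'}$. Its values lie in $[0,2L]$. Let $\pi_t'$ be its Boltzmann policy. Let $\mu_t'(j)$ be the expected total number of uses of $j$ from $s_0$ under $\pi_t'$ and $p_t$.

*Step 1: multiplicative comparison.* By (6), $|Q_{x_t'}\hat V_t-\tilde Q_t|\le2\theta$. With (7), this gives $|\mathcal T_{x_t'}\hat V_t-\hat V_t|\le5\theta$. Lemma 1 yields $|W_t-\hat V_t|\le5\theta L$, so

$$|Q_{x_t'}W_t-\tilde Q_t|\le7\theta L.$$

By (3), $\pi_t\le e^{14\theta L/\tau}\pi_t'$. Also $\tilde p_t\le p_t$. Multiplying along trajectories of at most $L$ steps gives

$$\mu_t\le e^{14\theta L^2/\tau}\mu_t'\le2\mu_t'.\tag{13}$$

*Step 2: growth of $W$.* Let $\Psi$ be the value of the old policy $\pi_t'$ in the new model $x_{t+1}'$, including the KL penalty of (2) at each step. By (2), $\Psi\le W_{t+1}$. The penalized reward per step lies in $[-2,2]$, so $|\Psi|\le2L$.

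The value of the same policy in $x_t'$, with the same penalty, is $W_t$. Subtracting the two linear evaluation equations, as in the simulation lemma [17], gives

$$\Psi(s_0)-W_t(s_0)=\sum_j\mu_t'(j)\big[\Delta r_t(j)+c\Delta\varphi_t(j)+\Delta p_t(j)\cdot\Psi\big].\tag{14}$$

By (12), the bracket equals

$$(1+c\,\partial_r\varphi)\Delta r_t+cB_t+\Delta p_t\cdot(\Psi+c\nabla_p\varphi).$$

The conditional mean of the last term is at least $-3L\sigma_t(j)$. For a general step, this follows from $|\Psi|\le2L$. For a single-layer step, nothing changes in the later layers. Hence $\Psi=W_t$ on the successors of the changed layer, and $\Delta p_t$ is multiplied by an $\mathcal F_t$-measurable vector.

Since $1\le1+c\,\partial_r\varphi\le2$, the bracket has conditional mean at least

$$(\mathrm E_t\Delta r_t(j))^++c\,\mathrm E_tB_t(j)-3L\eta_t.$$

Both $\mu_t$ and $\mu_t'$ are $\mathcal F_t$-measurable and have mass at most $L$. Sum (14) over $t$, and use $\Psi\le W_{t+1}$ and (13):

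$$\mathrm E\sum_{t,j}\mu_t(j)\big[(\mathrm E_t\Delta r_t(j))^++cB_t(j)\big]\le2(2L+3L^2D_T)\le6L^2(1+D_T).\tag{15}$$

This proves the bound on $\mathrm EJ$.

For $X$, the vector $\ln(u_t/z_t)$ is $\mathcal F_t$-measurable with coordinates in $[-2\rho,2\rho]$. Moreover, $\|\mathrm E_t\Delta x_t(j)\|\le(\mathrm E_t\Delta r_t(j))^++\eta_t$. Hence (15) gives $\mathrm EX\le2\rho\big(6L^2(1+D_T)+LD_T\big)$, which proves the second bound. ∎

We can now state the main result.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $\epsilon\in(0,1]$. Algorithm 1 maintains $\epsilon$-accurate values and an $\epsilon$-optimal policy at every state after every step. For a universal constant $C$, put*

$$K=C\,L^{13}\,\epsilon^{-3}\,(\ln n_a)^3\ln(1+d).$$

*For every $T$, each state publishes at most $K(1+D_T)$ times in expectation up to time $T$. The expected total work is*

$$O\Big(\big(\mathrm EC_T+NK(1+D_T)\big)\ln n_a\Big).$$

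*In particular, if the transitions are fixed and the rewards are martingales, each state publishes at most $K$ times in expectation over an infinite run.*

*Proof:* Accuracy is Theorem 1. Let $v=\max_s\mathrm E\,\mathrm{TV}(s)$, which is at most $2TL$ and hence finite. The probability of reaching step $L+1$ is at most $1/(16n)$. Therefore

$$\mathrm E\zeta\le\frac1{16n}\sum_s\mathrm E\,\mathrm{TV}(s)\le\frac v{16}.$$

Choose $s_0$ to attain $v$. Theorems 3 and 4 give

$$v\le8L+\frac v2+\frac{24L}{\rho}\Big(\frac{6L^2}c+14\rho L^2\Big)(1+D_T).$$

Thus $v=O\big(L^4\ln(1+d)(1+D_T)/\theta^2\big)$.

Within a sweep, a value moves in one direction, by more than $\theta$ per publication. State $s$ therefore publishes at most $(L+\mathrm{TV}(s))/\theta$ times, including the initial sweep. Substituting $\theta=\epsilon/(200L^3\ln n_a)$ gives the bound on publications. Monotone convergence extends it to an infinite run.

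For the work bound, store $Q_x\hat V(j)$ at each entry. At each state, keep a balanced tree holding the maximum of these numbers and the sum of the exponentials in (1). Also keep a list of the states whose residual exceeds the threshold. Changing one model coordinate costs $O(\ln n_a)$. A publication by $s$ costs $O(1)$, plus $O(\ln n_a)$ for each entry that lists $s$ as a successor. Summing over states proves the claim. ∎

In Example 4 of Sec. II-D, the amortized cost per change is $O(dK\ln n_a)$ once $T\ge n_q$, although the new values are adversarial.

The bound also tolerates small adversarial errors in the input. The proofs of Theorems 2–4 use the algorithm's input only through Theorem 1 and (7), and the derivation of (7) has slack $\theta/5$. The algorithm may therefore be given any adapted models $y_t$ that satisfy Assumption 1 and $\|y_t(j)-x_t(j)\|\le\rho$. The bound on publications then holds with the drift of $x$.

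### C. Centralized Update Condition

An operator may prefer to hold one exactly computed policy for a long time, as in [1]. Local updates can then decide when to call the central node.

Fix a distribution $\nu$ of starting states, and let $\pi$ be the deterministic optimal policy returned by the last call. Run Algorithm 1 with accuracy $\epsilon/8$ on the full model, giving $\hat V$. Run a second copy on the model restricted to the actions of $\pi$, giving $\hat V^\pi$. After each step, if

$$\nu\cdot(\hat V-\hat V^\pi)>3\epsilon/4,$$

call the central node, replace $\pi$, and restart the second copy.

**Theorem 6.** *Under Assumptions 1 and 2, the held policy is $\epsilon$-optimal for $\nu$ after every step. The expected number of calls at times $1,\dots,T$ is at most $2(L+L^2D_T)/\epsilon$.*

*Proof:* The test estimates the true gap within $\epsilon/4$. The gap is thus at most $\epsilon$ when there is no call, and each call improves the held value by more than $\epsilon/2$.

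Apply (14) to the held policy, with no bonus or penalty. A model step lowers its value by at most $L^2\eta_t$ in conditional expectation. The held value always lies in $[0,L]$, so the expected sum of all improvements is at most $L+L^2D_T$. ∎

## IV. Lower Bounds

### A. The Ordinary Maximum

Consider Algorithm 1 with the ordinary maximum in place of (1), started from the exact values. A state in layer $h$ publishes when its residual exceeds $2\theta_h$. It then moves either all the way to its backup, as in prioritized sweeping, or stops $\theta_h$ short of it.

**Theorem 7.** *Let $L\ge3$ and $k\ge2$, and let $\theta_1,\dots,\theta_L>0$ have sum at most $1/100$. There is an episodic MDP of size $O(kL)$, with fixed deterministic transitions and $O(kL)$ martingale changes of single rewards, on which this scheme performs*

$$\Omega\big(k\min\{k,1.44^L\}\big)$$

*updates of $Q$-values in expectation.*

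*Proof:* It suffices to make one state publish $\Omega(\min\{k,1.44^L\})$ times and to give it $k$ predecessors. Put $\Theta_h=\sum_{\ell\ge h}\theta_\ell$. If the backup of a state in layer $h$ differs by $5\theta_h$ between the ends of two sweeps, that state must have published in between.

*Case 1: $\Theta_{h+1}<5\theta_h$ for all $2\le h<L$.* Then $\Theta_h>\frac65\Theta_{h+1}$, so $\theta_L\le(5/6)^{L-2}/100$. Take a single-action state in layer $L$. Let its reward follow a symmetric random walk from $1/2$ with step $5\theta_L$, stopped on leaving $(0.1,0.9)$. Run it for $\min\{k,\lfloor(20\theta_L)^{-2}\rfloor\}$ steps. Its variance is at most $1/16$, so by Kolmogorov's inequality it is never stopped with probability at least $0.6$. Every step forces a publication.

*Case 2: $\Theta_{h+1}\ge5\theta_h$ for some $2\le h<L$.* Place a hub in layer $h$ with $k+1$ actions. Each action leads to a private chain of single-action states in layers $h+1,\dots,L$, all with reward $1/2$. One hub action has reward $3/4$ and never changes; call its $Q$-value $q$. The other $k$ actions have reward $1/4$. Process them one at a time, using the following mean-zero changes.

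1. For each layer $\ell$ of the chain, lower its reward by $2\theta_\ell$ with probability $1/(1+8\theta_\ell)$. Otherwise raise it by $1/4$ and abandon this action.
2. Move the action's own reward to $3/4+5\theta_h$ with probability $1/(3+20\theta_h)$. Otherwise move it to $0$ and abandon the action.
3. Lower the last reward of the chain by $1/(4k)$ with probability $1-1/k$. Otherwise raise it by $(k-1)/(4k)$ and halt the whole process.

An abandoned action has $Q$-value below $q$. If stage 1 succeeds, no chain state has published, and each is exactly at its threshold. Success in stage 2 then raises the hub's backup to $q+5\theta_h$.

Success in stage 3 makes the chain publish from its end backwards, with layer $\ell$ adding at least $\theta_\ell$ to the drop. The head of the chain falls by at least $\Theta_{h+1}\ge5\theta_h$. The hub's backup returns to $q$, so the hub publishes.

Each action is reached and completes all three stages with probability at least $0.92\cdot0.3\cdot(1-1/k)^k\ge1/15$. The hub therefore publishes at least $k/15$ times in expectation. ∎

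For $L=\lceil3\ln k\rceil$, the scheme does $\Omega(k^2)$ work. On the same input and for constant $\epsilon$, Algorithm 1 does $k\,\mathrm{polylog}\,k$ work in expectation.

### B. Arbitrary Algorithms

The Orthogonal Vectors Hypothesis states that, for every $\xi>0$, no bounded-error algorithm decides in time $k^{2-\xi}\mathrm{poly}(b)$ whether two lists of $k$ vectors in $\{0,1\}^b$ contain an orthogonal pair. It follows from the randomized Strong Exponential Time Hypothesis [18]. Hardness for adversarial changes is due to [5]. We show that hardness persists for martingales when a transition and a later reward may change together.

**Theorem 8.** *Assume the Orthogonal Vectors Hypothesis, and let $\xi\in(0,1)$. Consider episodic MDPs with $L=4$ in which every reward and every transition probability is a martingale. No algorithm reports $V^*(s_0)$ within $\epsilon$ after all steps, with probability at least $0.9$, in expected total time*

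$$(N+\mathrm EC_T+D_T)^{2-\xi}\,\mathrm{poly}(1/\epsilon).$$

*Proof:* A *switch* is a single-action state that moves to two private terminal states with probabilities $p$ and $1-p$. These states pay $r$ and $1-r$. Initially $p=r=1/2$, so the switch has value $1/2$. Draw a fresh fair bit $\chi$. Setting $p=r=\chi$ *raises* its value to $1$ with certainty. Setting $p=\chi$ and $r=1-\chi$ *lowers* it to $0$ with certainty. Both operations are martingale steps for every coordinate.

Given the two lists, build states $s_0,c_0,c_1,\dots,c_b$ as follows. Unspecified rewards are zero.

- State $s_0$ has an action for each vector $\alpha$ in the first list. It draws a uniform coordinate $i$, and moves to $c_i$ if $\alpha_i=1$ and to $c_0$ otherwise.
- State $c_0$ pays $3/4$ and terminates.
- State $c_i$, for $i\ge1$, has an action for each vector $\alpha'$ in the second list. It moves to one of two private switches with equal probability.

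Process each $\alpha'$ in turn. For every $i$ with $\alpha_i'=0$, raise the first switch of action $\alpha'$ at $c_i$. Now $c_i$ has value $3/4-\alpha_i'/4$, so

$$V^*(s_0)=\frac34-\frac1{4b}\min_\alpha\alpha\cdot\alpha'.$$

Read this value with $\epsilon=1/(10b)$. Then lower the corresponding second switches, which restores the value $1/2$ at $c_1,\dots,c_b$.

This procedure decides whether an orthogonal pair exists. Each of $N$, $C_T$ and $D_T$ is $O(kb)$. Stopping the supposed algorithm at ten times its expected time bound contradicts the hypothesis. ∎

Under this hypothesis, no algorithm can achieve the work bound of Theorem 5 with $(1+D_T)^{1-\xi}$ in place of $1+D_T$. Nor can $\sigma_t(j)$ be replaced by $\|\mathrm E_t\Delta p_t(j)\|$ for all steps, since the process above would then have zero drift.

## V. Conclusion

The hybrid architecture of [1] raises the question of how much computation is needed to follow a changing Bellman solution. For discounted and episodic MDPs with bounded rewards, lazy soft updates need only $\mathrm{poly}(L,1/\epsilon,\log N)(1+D)$ revisions per state in expectation. With fixed transitions and martingale rewards, this number does not grow with the length of the run. The ordinary maximum with layer-dependent thresholds has no such polynomial guarantee, and the exponent of $1+D$ is conditionally optimal.

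The bound $K$ is too large to guide parameter choices in practice, and we report no experiments. Finding the correct exponents of $L$ and $1/\epsilon$ remains open. So does the extension from the cell-based MDP to a fleet whose taxis compete for the same requests.

## Appendix

### A. Residual Bound

Let $\bar v(s)=1/(1-\gamma)$ in the discounted case, and let $\bar v(s)=L-h+1$ for a state in layer $h$ in the episodic case. Then $\bar v\le L$ and $p(s,a)\cdot\bar v\le\bar v(s)-1$. The following fact is standard.

**Lemma 1.** *Let $\mathcal B$ be a soft, ordinary or fixed-policy Bellman operator whose transitions satisfy Assumption 1. It has a unique fixed point $V_{\mathcal B}$. For $\lambda\ge0$, the inequality $\mathcal BV\le V+\lambda$ implies $V_{\mathcal B}\le V+L\lambda$, and $\mathcal BV\ge V-\lambda$ implies $V_{\mathcal B}\ge V-L\lambda$. If the rewards lie in $[0,1]$, then $\mathcal B$ maps $[0,\bar v]$ into itself.*

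*Proof:* The operator is monotone. Its iterates converge to a unique fixed point, by contraction or by backward induction. If $\mathcal BV\le V+\lambda$, then

$$\mathcal B(V+\lambda\bar v)\le\mathcal BV+\lambda(\bar v-1)\le V+\lambda\bar v.$$

Iterating gives the first bound, and the second is symmetric. Finally, $0\le r+p\cdot V\le\bar v$ whenever $0\le V\le\bar v$. ∎

### B. Relative Entropy Bounds

**Lemma 2.** *Let $u,z>0$ and $0<\rho\le1/2$. If $|u-z|\le\rho z$, then $0\le B(u,z)\le\rho^2z$. Otherwise $B(u,z)\ge\rho|u-z|/3$.*

*Proof:* Write $B(u,z)=zf(u/z)$, where $f(y)=y\ln y-y+1$. This function is convex, with $f(1)=f'(1)=0$. The inequality $\ln y\le y-1$ gives $f(y)\le(y-1)^2$. On $[1-\rho,1+\rho]$ we have $f''\ge2/3$, so $f(1\pm\rho)\ge\rho^2/3$. Convexity then gives $f(y)\ge\rho|y-1|/3$ outside this interval. ∎
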